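\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\begin{document}

\title{\bfseries Gaussian and stable fluctuations for clique counts in\\ high-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Take a Poisson sample of mean size $n$ in $\RR^d$ whose points have independent, identically distributed coordinates with finite kurtosis $K>1$, and join two points if they lie within a given distance. For fixed $k\geq2$, the limit laws of the number of $k$-cliques are determined when $d/\log n\to\infty$ and the expected number of cliques diverges. There is an explicit algebraic number $K_k$ such that the suitably scaled count is asymptotically Gaussian for all such distance parameters if and only if $K\leq K_k$. For $K>K_k$ there is an explicit window of distance parameters in which the limit is stable with index in $(1,2)$. For edges $K_2=1+4/\sqrt5<3$, so the window is present for Gaussian data. Moreover, $K_k\to1$ as $k\to\infty$.
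\end{abstract}

\section{Introduction and main results}

Let $\xi$ be a real random variable with $\EE\xi=0$, $\EE\xi^2=1$ and kurtosis $K:=\EE\xi^4\in(1,\infty)$. The condition $K>1$ excludes only the symmetric random sign. Let $\eta_n$ be a Poisson point process in $\RR^d$ whose intensity measure $\Lambda$ is $n$ times the law of a vector of $d$ independent copies of $\xi$. Joining all pairs of points at Euclidean distance at most $\delta$ produces a random geometric graph. For a fixed integer $k\geq2$ we study its number of $k$-cliques,
\[
\cC_n:=\frac1{k!}\sum_{(x_1,\ldots,x_k)\in\eta^k_{n,\neq}}\one\{\|x_i-x_j\|\leq\delta\text{ for all }i<j\}\,.
\]
This is the edge count if $k=2$, and in general it is the number of $(k-1)$-faces of the Vietoris--Rips complex. We write $m_n:=\EE\cC_n$ and $\sigma_n^2:=\Var\cC_n$.

In fixed dimension, central limit theorems for such counts are classical \cite[Chapter 3]{Penrose}. For uniform points in a convex body and $\delta\to0$, for instance, it suffices that the mean diverges \cite{AR}. Motivated by high-dimensional data analysis, Grygierek and Th\"ale \cite{GT} took up the case of growing dimension. They proved a central limit theorem for the number of edges with midpoint in the unit ball, for a stationary Poisson process and $\delta=1/d$, again whenever the mean diverges. Poisson limits and face numbers were added by Grygierek \cite{G1,G2}, and sparse graphs on the torus with the maximum norm were treated by Bonnet, Hirsch, Rosen and Willhalm \cite{BHRW}. On the existence and the expected number of cliques in high dimensions see \cite{AB,DGLU,EAGR}.

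The set-up of \cite{GT} forces the number of points to be super-exponential in $d$. In statistics the number of points is usually sub-exponential in $d$, and this is the case we consider. Thus $d=d_n$ and $\delta=\delta_n$ depend on $n\to\infty$, and we assume throughout that
\begin{equation}\label{eq:dim}
d/\log n\to\infty\,.
\end{equation}
There is no upper bound on $d$ and no further assumption on $\xi$. It turns out that a diverging mean no longer guarantees Gaussian fluctuations, and that the kurtosis alone decides whether it does. With $c=k-1$, let $w_k$ be the unique positive root of
\[
p_k(w):=(c+1)w^3+2(c-1)w^2-(8c^3-4c^2+7c-1)w-4c(c-1)(2c^2+1)\,,
\]
and put $K_k:=1+4/w_k$. Let $Z$ be a standard Gaussian random variable. For $\alpha\in(1,2)$ let $Z_\alpha$ be independent of $Z$ and have the stable law given by
\[
\EE e^{itZ_\alpha}=\exp\Big(\int_0^\infty(e^{itz}-1-itz)\,\alpha z^{-\alpha-1}\,\dint z\Big)\,.
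\]

\begin{theorem}\label{thm:main}
Fix $k\geq2$ and a sequence of dimensions satisfying \eqref{eq:dim}.
\begin{itemize}
\item[(a)] If $K<K_k$, then $(\cC_n-m_n)/\sigma_n\toD Z$ for every sequence $(\delta_n)$ with $m_n\to\infty$. If $K=K_k$, the same holds with $\sigma_n$ replaced by $\sqrt{\pi/2}\,\EE|\cC_n-m_n|$.
\item[(b)] If $K>K_k$, there are a sequence $(\delta_n)$ with $m_n\to\infty$, numbers $a_n>0$ and $\alpha\in(1,2)$ such that $(\cC_n-m_n)/a_n\toD Z_\alpha$. For this sequence no centring and scaling of $\cC_n$ gives the limit $Z$.
\end{itemize}
\end{theorem}

The critical values are
\begin{equation}\label{eq:values}
K_2=1+\tfrac4{\sqrt5}\approx2.789,\quad K_3\approx1.848,\quad K_4\approx1.528,\quad K_k=1+\tfrac{\sqrt5-1+o(1)}{k}\ \text{ as }k\to\infty\,.
\end{equation}
For Gaussian points ($K=3$) the central limit theorem can therefore fail already for edges. For uniform points in a cube ($K=9/5$) it holds for edges and triangles whenever the mean diverges, but it can fail for $4$-cliques. For every $K>1$ it fails at suitable distance parameters once $k$ is large enough.

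Theorem \ref{thm:main} is a consequence of a complete phase diagram. Squared distances concentrate around $2d$, and after passing to a subsequence we may assume that
\begin{equation}\label{eq:gamma}
\frac{(2d-\delta^2)_+^2}{8d\log n}\to\gamma\in[0,\infty]\,.
\end{equation}
Put $w:=4/(K-1)$, $M:=w+2k-2$ and $\Delta:=M(M-2)+w$, and define
\[
\gamma_1:=\frac{\Delta^2}{4w(k-1)^2(w+k-2)^2}\,,\qquad
\gamma_3:=\frac{2M\Delta}{w\big((k-1)\Delta+w(w-1)\big)}\,,\qquad
\gamma_{\max}:=\frac{2M}{(k-1)w}\,.
\]
We shall see that, for $\gamma<\infty$,
\begin{equation}\label{eq:moments}
m_n=n^{\mu+o(1)},\quad \sigma_n^2=n^{\max\{\mu,v\}+o(1)},\quad\text{where}\quad
\mu:=k\Big(1-\frac\gamma{\gamma_{\max}}\Big),\quad v:=\mu+(k-1)\Big(1-\frac\gamma{\gamma_3}\Big),
\end{equation}
and that $m_n\to\infty$ forces $\gamma\leq\gamma_{\max}$. For $\gamma\geq\gamma_1$ we also set
\[
\alpha:=\frac{w(M-1)}{(k-1)\big((w+k-2)\sqrt{\gamma w}-M+2\big)}\,,\qquad
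\zeta:=\frac v2-\frac{\Delta}{2w(M-1)}\Big(\sqrt{\gamma/\gamma_1}-1\Big)^2.
\]

\begin{theorem}\label{thm:phases}
Fix $k\geq2$ and assume \eqref{eq:dim}, \eqref{eq:gamma} and $m_n\to\infty$.
\begin{itemize}
\item[(a)] If $\gamma<\gamma_1$ or $\gamma>\gamma_3$, then $(\cC_n-m_n)/\sigma_n\toD Z$.
\item[(b)] If $\gamma=\gamma_1$, then $(\cC_n-m_n)/(\sqrt{\pi/2}\,\EE|\cC_n-m_n|)\toD Z$.
\item[(c)] If $\gamma>\gamma_1$, then $\alpha\in(1,2)$, and there are numbers $a_n=n^{\zeta+o(1)}$ such that
\[
\frac{\cC_n-m_n}{\sqrt{a_n^2+m_n}}\toD\sqrt\vartheta\,Z_\alpha+\sqrt{1-\vartheta}\,Z
\]
along every subsequence on which $a_n^2/(a_n^2+m_n)\to\vartheta$.
\item[(d)] One has $\gamma_1<\gamma_3$ if and only if $K>K_k$. In this case the equation $2\zeta=\mu$ has a unique solution $\gamma_2>\gamma_1$, this solution satisfies $\gamma_2<\min\{\gamma_3,\gamma_{\max}\}$, and
\[
\frac{\cC_n-m_n}{a_n}\toD Z_\alpha\quad\text{if }\gamma_1<\gamma<\gamma_2\,,\qquad\quad
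\frac{\cC_n-m_n}{\sqrt{m_n}}\toD Z\quad\text{if }\gamma>\gamma_2\,.
\]
Moreover, $(\cC_n-m_n)/\sigma_n\to0$ in probability if $\gamma_1<\gamma<\gamma_3$.
\end{itemize}
If $\gamma>0$, these limit theorems also hold for a sample of exactly $n$ independent points, with the same centring and scaling constants.
\end{theorem}

Thus, for $K>K_k$, the fluctuations pass from Gaussian to stable and back to Gaussian as $\delta$ decreases. For Gaussian points and $m_n=n^{\mu+o(1)}$, the stable window is $0.336\ldots<\mu<7/16$ for edges and $0.150\ldots<\mu<47/72$ for triangles.

The cause lies in the points of unusually small norm, which are known as hubs in data analysis \cite{RNI}. Roughly speaking, the sample contains $n^{1-\gamma wy^2}$ points with $\|x\|^2\approx d-y(2d-\delta^2)$. For $\gamma>\gamma_1$, the part of the variance that is due to single vertices comes from values of $y$ that do not occur in the sample. The few largest hubs that do occur contribute fluctuations of order $a_n$, and these compete with Poissonian noise of order $\sqrt{m_n}$.

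For sums of independent exponentials this mechanism is known from Bovier, Kurkova and L\"owe \cite{BKL} and Ben Arous, Bogachev and Molchanov \cite{BBM}. A passage from Gaussian to stable limits and back was recently found by Bhattacharjee, Ilienko, Jin and Molchanov \cite{BIJM} for another statistic, the number of non-Pareto points in growing dimension. Stable limits for subgraph counts also occur in hyperbolic random graphs \cite{HOT}, where heavy-tailed degrees are part of the model. Closest to our set-up is the work of Heiny and Kleemann \cite{HK} on extreme interpoint distances, continued in \cite{HJPQ}. In our terms it concerns $k=2$ and bounded $m_n$. The value $K=5$ that is singled out in \cite{HK} appears here as the point at which $\gamma_3=\gamma_{\max}$. To our knowledge, the thresholds $K_k$ and the stable windows are new, also for edges. Our proofs adapt three classical tools: Tikhomirov's differential equation for characteristic functions \cite{T}, the change of measure of Bahadur and Ranga Rao \cite{BR}, and Stone's approach to local limit theorems \cite{S}. We do not give rates of convergence, and we do not treat $d=O(\log n)$.

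\medbreak

Section \ref{sec:prelim} collects the background material. In Section \ref{sec:U} we approximate a Poisson $U$-statistic by an infinitely divisible law, and Section \ref{sec:proof} is devoted to the proofs of the two theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Limits refer to $n\to\infty$, and the index $n$ is often dropped. From now on $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We write $\one$ also for the vector of ones, and inequalities between vectors are meant coordinatewise. The density at the origin of a centred Gaussian vector with covariance matrix $\Sigma$ is $p_\Sigma$. A law on $\RR^\nu$ is \emph{non-degenerate} if it is not concentrated on an affine hyperplane. Points of a Poisson process are counted with multiplicity, and $\eta^j_{\neq}$ refers to $j$-tuples with distinct indices.

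\subsection{Poisson $U$-statistics and Mecke's formula}

Let $\eta$ be a Poisson process on $\RR^d$ with finite intensity measure $\Lambda$. For $x=(x_1,\ldots,x_j)$ we write $\eta+x$ for $\eta$ with these $j$ points added. Mecke's formula \cite[Theorem 4.4]{LP} states that
\[
\EE\sum_{x\in\eta^j_{\neq}}f(x,\eta)=\int\EE f(x,\eta+x)\,\Lambda^j(\dint x)
\]
for bounded measurable $f$. Let $h:(\RR^d)^k\to\{0,1\}$ be symmetric and measurable, and let $F:=\frac1{k!}\sum_{x\in\eta^k_{\neq}}h(x)$ and $m:=\EE F$. For $1\leq j\leq k$ and $x\in(\RR^d)^j$ put
\[
D_xF:=\frac1{(k-j)!}\sum_{z\in\eta_{\neq}^{k-j}}h(x,z)\,,\qquad A_j(x):=\EE D_xF\,,\qquad S_j:=\frac1{j!}\int A_j^2\,\dint\Lambda^j\,.
\]
We abbreviate $A:=A_1$. Then $\int A\,\dint\Lambda=km$ and $S_k=m$. With $x_I=(x_i)_{i\in I}$ we have
\begin{equation}\label{eq:add}
F(\eta+x)=F+\sum_{\emptyset\neq I\subset\{1,\ldots,j\}}D_{x_I}F\,.
\end{equation}
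The variance formula for $U$-statistics \cite[Section 3]{RS}, applied to $F$ and to $D_xF$ with $x\in\RR^d$, gives
\begin{equation}\label{eq:var}
\Var F=\sum_{j=1}^kS_j\,,\qquad \Var D_xF=A(x)+A'(x)\quad\text{with}\quad A'\geq0,\quad\int A'\,\dint\Lambda=\sum_{j=2}^{k-1}jS_j\,.
\end{equation}

\subsection{Sums of independent random vectors}

In this subsection $\theta=\theta_n>0$ satisfies $\theta\to0$ and $s:=\theta\sqrt d\to\infty$. The first lemma is the reason why four moments of $\xi$ suffice.

\begin{lemma}\label{lem:mgf}
Let $Y_n$ be centred random variables with $Y_n\to Y$ in $L^2$ and $\theta Y_n\leq C$. Then
\[
\log\EE e^{\theta Y_n}=\tfrac12\theta^2\big(\EE Y^2+o(1)\big)\qquad\text{and}\qquad\EE[Y_ne^{\theta Y_n}]=\theta\big(\EE Y^2+o(1)\big)\,.
\]
\end{lemma}
\begin{proof}
The functions $(e^z-1-z)/z^2$ and $(e^z-1)/z$ are bounded and continuous on $(-\infty,C]$, with values $1/2$ and $1$ at the origin. It remains to note that $\theta Y_n\to0$ in probability and that $(Y_n^2)$ is uniformly integrable.
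\end{proof}

The second lemma is a local limit theorem. Since $\theta\to0$, it needs no non-lattice condition. It uses the following property of a random vector $Y$ in $\RR^\nu$:
\begin{equation}\label{eq:cf}
|\EE e^{i\langle t,Y\rangle}|\leq e^{-c\|t\|^2}\qquad\text{for }\|t\|\leq c\,.
\end{equation}

\begin{lemma}\label{lem:llt}
For each $n$ let $Y_1,\ldots,Y_d$ be independent random vectors in $\RR^\nu$, at least $d/3$ of which satisfy \eqref{eq:cf} with a fixed $c>0$. Put $U:=\theta\sum_lY_l$.
\begin{itemize}
\item[(a)] For $n\geq n_0$ one has $\sup_z\PP(U\in z+[0,1]^\nu)\leq Cs^{-\nu}$. Here $C$ and $n_0$ depend only on $c$, $\nu$ and $(\theta_n)$.
\item[(b)] If $U/s$ converges in distribution to a centred Gaussian vector with invertible covariance matrix $\Sigma$, then $s^\nu\PP(U\in\cdot\,)$ converges vaguely to $p_\Sigma$ times Lebesgue measure.
\end{itemize}
Further, let $\mathcal P_n$ be sets of laws on $\RR^\nu$ such that every sequence $P_i\in\mathcal P_{n_i}$ with $n_i\to\infty$ has a non-degenerate weak accumulation point. Then \eqref{eq:cf} holds with one $c>0$ for all laws in $\mathcal P_n$ and all large $n$.
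\end{lemma}
\begin{proof}
The function $f_0(z)=\prod_i z_i^{-2}(\sin^2z_i+\sin^2(\sqrt2z_i))$ is continuous, strictly positive and integrable, and its Fourier transform has compact support. For $f(z)=f_0(z-z_0)e^{i\langle t_0,z\rangle}$, Fourier inversion gives
\[
s^\nu\EE f(U)=(2\pi)^{-\nu}\int\hat f(t/s)\,\EE e^{i\langle t,U/s\rangle}\,\dint t\,.
\]
On the support of the integrand we have $\|t\|/\sqrt d=O(\theta)$, so the integrand is bounded by $Ce^{-c\|t\|^2/3}$ for large $n$. Taking $t_0=0$ proves (a). In (b) take $z_0=0$. Dominated convergence gives $s^\nu\EE f(U)\to p_\Sigma\int f$ for every $t_0$. By L\'evy's continuity theorem the finite measures $f_0(z)s^\nu\PP(U\in\dint z)$ converge weakly to $p_\Sigma f_0(z)\,\dint z$, which implies (b).

If the last claim failed, then along a subsequence there would be vectors $Y^{(n)}\toD Y$ with $Y$ non-degenerate, and $t_n\to0$ with $t_n/\|t_n\|\to t$, such that
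\[
\frac{1-|\EE e^{i\langle t_n,Y^{(n)}\rangle}|^2}{\|t_n\|^2}=\EE\,\frac{1-\cos\langle t_n,Y^{(n)}-\tilde Y^{(n)}\rangle}{\|t_n\|^2}\to0\,.
\]
Here the tilde denotes an independent copy. By Skorokhod's representation and Fatou's lemma, the lower limit is at least $\frac12\EE\langle t,Y-\tilde Y\rangle^2>0$, a contradiction.
\end{proof}

\section{A general approximation for $U$-statistics}\label{sec:U}

We now let $d$, $\Lambda$ and $h$ depend on $n$, with $k$ fixed. The next result shows that, if overlaps of intermediate size are negligible, $F$ fluctuates like the linear statistic $\sum_{x\in\eta}A(x)$ plus an independent Gaussian variable of variance $m$. We allow for a truncation, because the scale $b$ may be much smaller than the standard deviation.

\begin{proposition}\label{prop:U}
Let $b=b_n\to\infty$ and $m=O(b^2)$. Suppose that for every $\varepsilon>0$ there are Borel sets $B=B_{n,\varepsilon}$ with
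\[
\limsup\frac1b\int_{B^c}A\,\dint\Lambda\leq\varepsilon\,,\qquad\int_BA^2\,\dint\Lambda=O(b^2)\,,\qquad\int_{B^j}A_j^2\,\dint\Lambda^j=o(b^2)\quad(2\leq j\leq k-1)\,.
\]
Then $(F-m)/b$ is uniformly integrable and, for every $t\in\RR$,
\[
\EE e^{it(F-m)/b}-e^{\psi(t/b)}\to0\,,\qquad\text{where}\quad\psi(t):=-\frac{mt^2}2+\int(e^{itA}-1-itA)\,\dint\Lambda\,.
\]
\end{proposition}
\begin{proof}
Suppose first that $B=\RR^d$, so that $S_1=O(b^2)$ and $S':=\sum_{j=2}^{k-1}S_j=o(b^2)$. Fix $T>0$. All estimates below are uniform in $|t|\leq T/b$. For $x\in\RR^d$ put
\[
\omega(x):=\min\{1,A(x)/b\}\,,\qquad u_x:=e^{itA(x)}-1\,,\qquad v_x:=e^{itD_xF}-e^{itA(x)}\,.
\]
Then $|u_x|\leq C\omega(x)$ and $\int A\omega\,\dint\Lambda=O(b)$. For $\varepsilon\in(0,1)$ let $H:=\{A>\varepsilon b\}$, and note that $\Lambda(H)\leq C\varepsilon^{-2}$ and $\int_HA\,\dint\Lambda\leq Cb/\varepsilon$. We claim that
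\begin{equation}\label{eq:E1}
\int A_2(x,y)\,\omega(x)\omega(y)\,\Lambda^2(\dint(x,y))=o(b)\,.
\end{equation}
Since $\int A_2(x,y)\Lambda(\dint y)=(k-1)A(x)$, the complement of $H^2$ contributes at most $C\varepsilon b$. The set $H^2$ contributes at most $\Lambda(H)^2$ if $k=2$, and at most $\Lambda(H)\sqrt{2S_2}$ if $k\geq3$. Both are $o(b)$, and \eqref{eq:E1} follows because $\varepsilon$ is arbitrary. Next, $\EE|v_x|^2\leq t^2\Var D_xF$. Hence \eqref{eq:var} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:E2}
\int_HA\,\EE|v_x|\,\dint\Lambda\leq\Big(S_1t^2\int_H(A+A')\,\dint\Lambda\Big)^{1/2}=o(b)\,,\qquad t^2\int_{H^c}A\Var D_xF\,\dint\Lambda\leq C\varepsilon b\,.
\end{equation}
In particular, $\int A\,\EE|v_x|^2\,\dint\Lambda=o(b)$.

Let $\varphi(t):=\EE e^{itF}$. We apply Mecke's formula to $\varphi'(t)=i\EE[Fe^{itF}]$ and use \eqref{eq:add}. Dropping the terms with $2\leq|I|\leq k-1$ from the exponent costs at most $|t|S'=o(b)$, so
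\[
\varphi'(t)=\frac{ie^{it}}{k!}\int h(x)\,\EE\Big[e^{itF}\prod_{j=1}^k(1+u_{x_j}+v_{x_j})\Big]\Lambda^k(\dint x)+o(b)\,.
\]
Replacing the product by $1+\sum_j(u_{x_j}+v_{x_j})$ costs at most $C\int A_2(x,y)\,\EE|u_x+v_x||u_y+v_y|\,\dint\Lambda^2$. The term with two factors $u$ is $o(b)$ by \eqref{eq:E1}. The other terms are $o(b)$ by the Cauchy--Schwarz inequality, since $\int A|u_x|^2\dint\Lambda=O(b)$ and $\int A\,\EE|v_x|^2\dint\Lambda=o(b)$. Therefore
\begin{equation}\label{eq:ode}
\varphi'(t)=ie^{it}\Big(m\varphi(t)+\varphi(t)\int Au_x\,\dint\Lambda+\int A\,\EE[e^{itF}v_x]\,\dint\Lambda\Big)+o(b)\,.
\end{equation}

Consider the last integral. By \eqref{eq:E2}, up to an error $C\varepsilon b+o(b)$ we may restrict it to $H^c$ and replace $v_x$ by $ite^{itA(x)}(D_xF-A(x))$. A second application of Mecke's formula and \eqref{eq:add} shows that
\begin{align*}
\big|\EE[e^{itF}(D_xF-A(x))]\big|&\leq\int h(x,z)\,\EE\big|e^{itF(\eta+z)}-e^{itF}\big|\,\Lambda^{k-1}(\dint z)\\
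&\leq\int h(x,z)\Big(C\sum_{j=1}^{k-1}\omega(z_j)+|t|\sum_{2\leq|I|\leq k-1}A_{|I|}(z_I)\Big)\Lambda^{k-1}(\dint z)\,.
\end{align*}
On $H^c$ we have $|t|A\leq T\omega$. After multiplying by $|t|A(x)$ and integrating over $H^c$, the first sum gives $o(b)$ by \eqref{eq:E1}, and the second gives $O(|t|S')=o(b)$. So the last integral in \eqref{eq:ode} is $o(b)$.

Since $me^{it}=m+itm+O(1)$ and $(e^{it}-1)\int Au_x\,\dint\Lambda=O(1)$, we arrive at $\varphi'=(im+\psi')\varphi+o(b)$. As $|\operatorname{Re}\psi(t)|\leq t^2(m+S_1)/2\leq C$, the function $\varphi(t)e^{-itm-\psi(t)}$ has derivative $o(b)$ on $[-T/b,T/b]$. It is thus $1+o(1)$ on this interval, as required.

In general, we apply this to the kernel $h\one_{B^k}$ and mark the corresponding objects with a tilde. Then
\[
\EE|F-\tilde F|=m-\tilde m\leq\int_{B^c}A\,\dint\Lambda\qquad\text{and}\qquad\int|A-\tilde A|\,\dint\Lambda=k(m-\tilde m)\,.
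\]
Hence the truncation changes both $\EE e^{it(F-m)/b}$ and $e^{\psi(t/b)}$ by at most $2k|t|\varepsilon+o(1)$. Also, $(F-m)/b$ is within $L^1$-distance $2\varepsilon+o(1)$ of the $L^2$-bounded sequence $(\tilde F-\tilde m)/b$. Letting $\varepsilon\to0$ proves both assertions.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:phases}}\label{sec:proof}

From now on $F=\cC_n$. In the three lemmas of this section we assume \eqref{eq:dim} and \eqref{eq:gamma} with $0<\gamma<\infty$, but not that $m_n\to\infty$.

We begin with the quadratic functions that govern all exponents. Put
\[
\kappa(y):=\min_z\Big\{(k-1)wz^2+(k-1)(1-y-z)^2+\binom{k-1}2(1-2z)^2\Big\}\,.
\]
The minimum is attained at $z(y)=(k-1-y)/(M-1)$, and
\[
\kappa(y)=\binom{k-1}2\frac w{M-2}+\frac{(k-1)(M-2)}{M-1}\Big(\frac{w+k-2}{M-2}-y\Big)^2.
\]
Let $\chi(y):=k-1-\gamma\kappa(y)$, $y_*:=(\gamma w)^{-1/2}$ and $\Psi(q):=\max_y\{1-\gamma wy^2+q\chi(y)\}$ for $q>0$. This maximum is attained at
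\[
y_q=\frac{q(k-1)(w+k-2)}{w(M-1)+q(k-1)(M-2)}\,,
\]
which is strictly increasing in $q$. In particular,
\begin{equation}\label{eq:y12}
y_1=z(y_1)=\frac{k-1}M<\frac12\,,\qquad y_2=(\gamma_1w)^{-1/2}\,,\qquad\frac{\dint}{\dint q}\frac{\Psi(q)}q=-\frac{1-\gamma wy_q^2}{q^2}\,.
\end{equation}
To two $k$-cliques sharing $j\in\{1,\ldots,k-1\}$ vertices we attach
\[
E_j(y,z):=jwy^2+2(k-j)wz^2+\binom j2(1-2y)^2+2j(k-j)(1-y-z)^2+2\binom{k-j}2(1-2z)^2
\]
and $f_j(y):=2k-j-\gamma\min_zE_j(y,z)$. Note that $f_1(y)=1-\gamma wy^2+2\chi(y)$. Part (b) of the next lemma is the special feature of cliques on which the proof rests: intermediate overlaps never dominate, at any level $y$.

\begin{lemma}\label{lem:algebra}
\begin{itemize}
\item[(a)] $\Psi(1)=\mu$ and $\Psi(2)=\max f_1=v$. If $\gamma\leq\gamma_{\max}$, then $y_1<y_*$. If $\gamma_1\leq\gamma\leq\gamma_{\max}$, then $y_\alpha=y_*$, $\chi(y_*)=\zeta$, $\max_{y\leq y_*}f_1(y)=2\zeta$ and $1<\alpha\leq2$, with $\alpha=2$ exactly for $\gamma=\gamma_1$.
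\item[(b)] $f_j(y)<\max\{\mu,f_1(y)\}$ for all $y\in\RR$ and $2\leq j\leq k-1$.
\item[(c)] $\gamma_3-\gamma_1$ has the sign of $K-K_k$. If $K>K_k$, then $2\zeta-\mu$ is strictly decreasing in $\gamma\geq\gamma_1$ and has a zero $\gamma_2$ with $\gamma_1<\gamma_2<\min\{\gamma_3,\gamma_{\max}\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Substitute $y=y_1+wt/M$ and $z=y_1+wt'/M$. Expanding the squares gives
\[
E_j=(2k-j)\frac{(k-1)w}{2M}+\frac{w^2}{M^2}\Big[j(k-j)\big(\tfrac12-2t\big)+jMt^2+4j(k-j)tt'+2(k-j)(M-j)t'^2\Big]\,.
\]
The minimum over $t'$ is attained at $t'=-jt/(M-j)$, and we obtain
\begin{equation}\label{eq:fj}
\frac{f_j(y)-\mu}{k-j}=\frac\mu k-\frac{\gamma w^2}{M^2}\,jP_j(t)\,,\qquad P_j(t):=\tfrac12-2t+\rho_jt^2\,,\qquad\rho_j:=2+\frac{M(w+j-2)}{(k-j)(M-j)}\,.
\end{equation}
Here $\rho_1=\Delta/((k-1)(M-1))>0$ and $\min P_1=M(w-1)/(2\Delta)$.

(a) The value of $\min P_1$ gives $\max f_1=v$, and $wy_1^2+\kappa(y_1)=\binom k2w/M$ gives $\Psi(1)=\mu$. For $\gamma\leq\gamma_{\max}$ we have $\gamma wy_1^2\leq2(k-1)/M<1$, that is, $y_1<y_*$. If also $\gamma\geq\gamma_1$, then $y_*\leq y_2$, with equality exactly for $\gamma=\gamma_1$, and solving $y_q=y_*$ yields $q=\alpha$. Finally,
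\[
f_1(y)=v-\frac{\gamma\Delta}{M-1}(y-y_2)^2\,,
\]
so $f_1$ increases on $(-\infty,y_*]$ and $2\chi(y_*)=f_1(y_*)=2\zeta$.

(b) For $j\geq2$ we have $\rho_j>2$ and $\rho_j>\rho_1$. Thus $P_j>0$ and $jP_j>P_j\geq P_1$. If $f_j(y)\geq\mu$, then \eqref{eq:fj} gives $0\leq f_j(y)-\mu<\frac{k-j}{k-1}(f_1(y)-\mu)$, whence $f_j(y)<f_1(y)$.

(c) We have
\[
\frac{\gamma_1}{\gamma_3}=\frac{\Delta\big((k-1)\Delta+w(w-1)\big)}{8M(k-1)^2(w+k-2)^2}\,,
\]
and the numerator minus the denominator equals $wp_k(w)$. By Descartes' rule of signs, $p_k$ has a single positive root $w_k$. It is negative on $(0,w_k)$ and positive on $(w_k,\infty)$, which proves the first claim.

Let $K>K_k$. By its definition, $2\zeta-\mu$ is strictly decreasing in $\gamma\geq\gamma_1$, positive at $\gamma_1$ and negative at $\gamma_3$. Now take $\gamma=\gamma_{\max}$. Then $\mu=0$ and
\[
y_*=\sqrt{y_1/2}\leq\tfrac12\big(y_1+\tfrac12\big)=y_1+\frac w{4M}\,.
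\]
Since $P_1(t)>0$ for $t\leq1/4$, \eqref{eq:fj} shows that $f_1<0$ on $(-\infty,y_*]$. If $\gamma_{\max}\leq\gamma_1$, this would give $v=f_1(y_2)<\mu$ and hence $\gamma_{\max}>\gamma_3>\gamma_1$, which is absurd. So $\gamma_{\max}>\gamma_1$, and $2\zeta<0=\mu$ at $\gamma_{\max}$. This means that $\gamma_2<\gamma_{\max}$.
\end{proof}

We note that $p_2(w)=2w(w^2-5)$ and that $k^{-4}p_k(kx)\to(x+2)(x^2-2x-4)$ as $k\to\infty$. This gives the first and the last entry of \eqref{eq:values}.

For the probabilistic estimates put
\[
\theta:=\frac{2d-\delta^2}{4d}\,,\qquad s:=\theta\sqrt d\,,\qquad\text{so that}\qquad\theta\to0\quad\text{and}\quad2s^2=(\gamma+o(1))\log n\,.
\]
For independent copies $\xi_1,\xi_2,\ldots$ of $\xi$ let
\begin{equation}\label{eq:W}
W_{ij}:=2-(\xi_i-\xi_j)^2=(1-\xi_i^2)+(1-\xi_j^2)+2\xi_i\xi_j\,.
\end{equation}
These variables are centred and at most $2$. The variables $1-\xi_i^2$ and $2\xi_i\xi_j$, $i<j$, are pairwise uncorrelated, with variances $4/w$ and $4$, respectively. Two points are adjacent exactly when the sum of the corresponding $W_{ij}$ over the $d$ coordinates is at least $4\theta d$.

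The main step is to find the tail of the expected clique degree $A$ up to a factor $1+o(1)$.

\begin{lemma}\label{lem:tail}
For large $n$ there are positive functions $a_n(\cdot)$ and $c_n(\cdot)$ on $[1,3]$, the second of them continuous, with the following properties. If $q_n\to q$ in $[1,3]$, then $a_n=a_n(q_n)$ and $c_n=c_n(q_n)$ satisfy
\begin{itemize}
\item[(a)] $a_n=n^{\chi(y_q)+o(1)}$ and $c_n=n^{1-\gamma wy_q^2+o(1)}$,
\item[(b)] $\Lambda(A>za_n)\leq Cc_nz^{-q_n}$ for all large $n$, uniformly in $z>0$,
\item[(c)] $\Lambda(A>za_n)/c_n\to z^{-q}$ for every $z>0$.
\end{itemize}
Moreover, $\int A^q\,\dint\Lambda=n^{\Psi(q)+o(1)}$ for every $q\in[1,3]$.
\end{lemma}
\begin{proof}
\emph{Step 1: choice of the tilt.} Let $\nu:=\binom k2$ and $W:=(W_{ij})_{1\leq i<j\leq k}$. For $x$ in the support of $\xi$, the law of $W$ given $\xi_1=x$ is non-degenerate. Indeed, suppose that $\langle t,W\rangle$ is constant under this law. Taking the covariance with $\xi_i\xi_j$ gives $t_{ij}=0$ for $2\leq i<j$. The variables $(x-\xi_j)^2$ are independent, and they are not constant, as they take arbitrarily small values and have mean at least $1$. Hence $t=0$. In particular, $\Sigma:=\EE\Cov(W\,|\,\xi_1)$ is invertible.

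For $\lambda=(\lambda_{ij})\in[0,\infty)^\nu$, indexed by unordered pairs, write $\lambda_i:=\sum_{j\neq i}\lambda_{ij}$ and
\[
g(x)=g_\lambda(x):=\EE[e^{\theta\langle\lambda,W\rangle}\,|\,\xi_1=x]\,.
\]
Jensen's inequality and $W_{ij}\leq2$ give $\lambda_1(1-x^2)\leq\theta^{-1}\log g(x)\leq2\langle\lambda,\one\rangle$. By dominated convergence, $\theta^{-1}\log g(\xi)\to\lambda_1(1-\xi^2)$ pointwise and in $L^2$. With $G:=\log g(\xi)-\EE\log g(\xi)$ we have
\[
q^{-1}\log\EE g(\xi)^q=\log\EE e^{\theta\langle\lambda,W\rangle}-\log\EE e^G+q^{-1}\log\EE e^{qG}\,.
\]
Applying Lemma \ref{lem:mgf} to each term and using \eqref{eq:W}, we find that
\[
H_n(\lambda,q):=\frac{\log\EE g_\lambda(\xi)^q}{2q\theta^2}-2\langle\lambda,\one\rangle\ \to\ H(\lambda,q):=\frac1w\Big(q\lambda_1^2+\sum_{i=2}^k\lambda_i^2\Big)+\sum_{i<j}(\lambda_{ij}^2-2\lambda_{ij})\,.
\]
The same argument applies along convergent sequences of $(\lambda,q)$, so the convergence is locally uniform.

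Put $\lambda^*_{1j}:=1-y_q-z(y_q)$ and $\lambda^*_{ij}:=1-2z(y_q)$ for $i,j\geq2$. The first-order conditions defining $y_q$ and $z(y_q)$ read $q\lambda_1^*=wy_q$ and $\lambda_i^*=wz(y_q)$ for $i\geq2$. Hence $\lambda^*$ minimizes the strictly convex function $H(\cdot,q)$, and
\begin{equation}\label{eq:minH}
H(\lambda^*,q)=-wy_q^2/q-\kappa(y_q)\,.
\end{equation}
All entries of $\lambda^*$ are positive, since $y_q>0$ and $z(y_q)\leq z(y_1)<1/2$ for $q\geq1$. The function $H_n$ is continuous, and it is strictly convex in $\lambda$ by non-degeneracy and H\"older's inequality. So, for large $n$ and all $q\in[1,3]$, it has a unique minimizer. This minimizer is continuous in $q$ and converges to $\lambda^*$ uniformly in $q$. From now on $\lambda$ denotes the minimizer for $q_n$.

\medskip

\emph{Step 2: change of measure.} Let $Q$ have density $g(\xi_1)^{q_n-1}e^{\theta\langle\lambda,W\rangle}/\EE g(\xi)^{q_n}$ with respect to the law of $(\xi_1,\ldots,\xi_k)$. As $q_n\geq1$, this density is uniformly bounded, and it tends to $1$ pointwise. Under $Q$, the variable $\xi_1$ has density proportional to $g^{q_n}$, and the conditional law $Q_x$ given $\xi_1=x$ has density $e^{\theta\langle\lambda,W\rangle}/g(x)$. The equation $\nabla_\lambda H_n=0$ says that $\EE_QW=4\theta\one$. We also write $Q$ for the $d$-fold product of the law of $\xi_1$ under $Q$.

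For $\bx=(x_1,\ldots,x_d)\in\RR^d$ let $W^{(1)},\ldots,W^{(d)}$ be independent, with $W^{(l)}$ distributed as $W$ under $Q_{x_l}$, and let $U:=\theta\sum_l(W^{(l)}-4\theta\one)$. Then
\[
A(\bx)=\frac{n^{k-1}}{(k-1)!}\,e^{L(\bx)}J(\bx)\,,\qquad L(\bx):=\sum_{l=1}^d\log g(x_l)-4s^2\langle\lambda,\one\rangle\,,\qquad J(\bx):=\EE\big[e^{-\langle\lambda,U\rangle}\one\{U\geq0\}\big]\,.
\]
Note that $\int e^{q_nL}\dint\Lambda=ne^{2q_ns^2H_n(\lambda,q_n)}$. Put $U_0:=L-\EE_QL$ and $I:=d\,\big(q_n\EE_Q\log g(\xi_1)-\log\EE g(\xi)^{q_n}\big)$, and define
\[
J_0:=\frac{p_\Sigma}{\prod_{i<j}\lambda_{ij}}\,,\qquad R:=\frac{s^\nu J}{J_0}\,,\qquad a_n:=\frac{n^{k-1}e^{\EE_QL}J_0}{(k-1)!\,s^\nu}\,,\qquad c_n:=\frac{ne^{-I}}{q_ns\lambda_1\sqrt{2\pi(K-1)}}\,.
\]
Then $c_n$ depends continuously on $q_n$, and
\begin{equation}\label{eq:repr}
A=a_ne^{U_0}R\,,\qquad\dint\Lambda=ne^{-I}e^{-q_nU_0}\,\dint Q\,.
\end{equation}
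Lemma \ref{lem:mgf}, applied to $Y_n=q_nG/\theta\to wy_q(1-\xi^2)$, gives $I=2s^2(wy_q^2+o(1))$. By \eqref{eq:minH},
\[
\EE_QL=I/q_n+2s^2H_n(\lambda,q_n)=-2s^2(\kappa(y_q)+o(1))\,.
\]
This proves (a). Taking $q_n=q$ and using $J\leq1$, we also get $\int A^q\dint\Lambda\leq n^{\Psi(q)+o(1)}$. The matching lower bound will follow from (a) and (c).

\medskip

\emph{Step 3: the upper bound.} Let $\Gamma$ be the intersection of the support of $\xi$ with $[-2,2]$, so that $\PP(\xi\in\Gamma)\geq3/4$. Let $\cG$ be the set of all $\bx$ with at least $d/2$ coordinates in $\Gamma$. By Hoeffding's inequality, $\Lambda(\cG^c)\leq ne^{-cd}$ and $Q(\cG^c)\leq e^{-cd}$. By \eqref{eq:dim}, both decay faster than any power of $n$.

If $x^{(n)}\to x$ in the compact set $\Gamma$, the law of $W$ under $Q_{x^{(n)}}$ converges to the non-degenerate law of $W$ given $\xi_1=x$. Hence Lemma \ref{lem:llt} applies to $U$, uniformly in $\bx\in\cG$. Summing the bound in its part (a) over the unit cubes of the positive orthant shows that $R\leq C$ on $\cG$.

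Next, write $U_0=\theta\sum_l\ell(x_l)$ with $\ell:=\theta^{-1}(\log g-\EE_Q\log g(\xi_1))$. We have $\ell(x)\to\lambda_1^*(1-x^2)$ and $|\ell(x)|\leq C(1+x^2)$. Thus, under $Q$, the variable $U_0/s$ is asymptotically centred Gaussian with variance $(\lambda_1^*)^2(K-1)>0$, and Lemma \ref{lem:llt} applies to $U_0$ as well. By \eqref{eq:repr} and summation over unit intervals,
\[
\Lambda(\cG\cap\{A>za_n\})\leq ne^{-I}\,\EE_Q\big[e^{-q_nU_0}\one\{U_0>\log(z/C)\}\big]\leq Cc_nz^{-q_n}\,.
\]
The set $\{A>za_n\}$ is empty unless $za_n<n^{k-1}$, and in that case $c_nz^{-q_n}\geq n^{-C}\geq\Lambda(\cG^c)$. This proves (b).

\medskip

\emph{Step 4: the limit.} Fix $T>0$. We claim that $R\to1$ uniformly on $\{|U_0|\leq T\}$, apart from a set of $Q$-measure $o(1/s)$. Let $\bar W(x)$ and $\Sigma(x)$ be the mean and the covariance matrix of $W$ under $Q_x$, and put
\[
r(x):=\EE_{Q_x}\big[\|W-\bar W(x)\|^2\min\{1,\|W-\bar W(x)\|/\sqrt d\}\big]\,.
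\]
Let $\iota\in\{0,1\}^\nu$ be the indicator vector of the pairs containing $1$. For fixed $x$,
\[
\bar W(x)\to(1-x^2)\iota\,,\qquad\Sigma(x)\to\Cov(W\,|\,\xi_1=x)\,,\qquad r(x)\to0\,.
\]
Each of $\|\bar W(x)\|^2$, $\|\Sigma(x)\|$ and $r(x)$ is at most $C\,\EE_{Q_x}\|W\|^2$. This bound is uniformly integrable under $Q$, because it is a conditional expectation of $\|W\|^2$ and $Q$ has a bounded density. Consider
\[
V(\bx):=\sum_{l=1}^d\Big(\frac{\bar W(x_l)-4\theta\one-\ell(x_l)\iota/\lambda_1}{\sqrt d}\,,\ \frac{\Sigma(x_l)-\Sigma}d\,,\ \frac{r(x_l)}d\Big)\,.
\]
Under $Q$, the first component is centred and its variance tends to $0$. The other two tend to $0$ in probability by the weak law of large numbers for uniformly integrable arrays. The same is true for the partial sums $V'$ over $l\leq d/2$ and $V''$ over $l>d/2$. Conditioning on the first half of the coordinates and applying Lemma \ref{lem:llt}(a) to the second half gives
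\[
Q(|U_0|\leq T,\ \|V'\|>\varepsilon)\leq C(T+1)\,s^{-1}\,Q(\|V'\|>\varepsilon)\,,
\]
and likewise for $V''$. So there are $\varepsilon_n\to0$ with $Q(|U_0|\leq T,\ \|V\|>\varepsilon_n)=o(1/s)$.

Now take any sequence of points $\bx\in\cG$ with $|U_0(\bx)|\leq T$ and $\|V(\bx)\|\leq\varepsilon_n$. Since $d^{-1/2}\sum_l\ell(x_l)=U_0/s\to0$, the mean of $U/s$ tends to $0$. Its covariance matrix tends to $\Sigma$, and the third component of $V$ yields Lindeberg's condition. Hence Lemma \ref{lem:llt}(b) applies to $U$. Using part (a) of that lemma for the tails, we get
\[
s^\nu J(\bx)\to p_\Sigma\int_{[0,\infty)^\nu}e^{-\langle\lambda^*,u\rangle}\,\dint u\,,
\]
that is, $R(\bx)\to1$. This proves the claim.

Finally, by \eqref{eq:repr},
\[
\frac{\Lambda(\cG\cap\{A>za_n\})}{c_n}=q_n\lambda_1\sqrt{2\pi(K-1)}\ s\,\EE_Q\big[e^{-q_nU_0}\one_{\cG}\one\{e^{U_0}R>z\}\big]\,.
\]
For large $T$ the event $\{U_0<-T\}$ contributes nothing, as $R\leq C$ on $\cG$. The event $\{U_0>T\}$ contributes at most $Ce^{-T}$. By the claim and Lemma \ref{lem:llt}(b) for $U_0$, the remaining part tends to $q\int_{\log z}^Te^{-qu}\dint u$. Letting $T\to\infty$ and using $\Lambda(\cG^c)=o(c_n)$ proves (c).
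\end{proof}

It remains to bound the intermediate overlaps after the points of very small norm have been removed. Let $\tau(x):=\min\{x^2,1/\theta\}-\EE\min\{\xi^2,1/\theta\}$, and for $\hat y\in(0,\infty]$ put
\[
B(\hat y):=\Big\{\bx\in\RR^d:\ \theta\sum_{l=1}^d\tau(x_l)\geq-4s^2\hat y\Big\}\,.
\]

\begin{lemma}\label{lem:overlap}
If $\hat y>y_*$, then $\Lambda(B(\hat y)^c)\to0$. If $y_1\leq\hat y\leq\infty$ and $2\leq j\leq k-1$, then
\[
\int_{B(\hat y)^j}A_j^2\,\dint\Lambda^j\leq n^{\max_{y\leq\hat y}f_j(y)+o(1)}\,.
\]
\end{lemma}
\begin{proof}
We have $\theta|\tau|\leq1$ and $\tau(\xi)\to\xi^2-1$ in $L^2$. For finite $\hat y$, the exponential Markov inequality and Lemma \ref{lem:mgf} with $Y_n=-w\hat y\tau(\xi)$ give $\Lambda(B(\hat y)^c)\leq n^{1-\gamma w\hat y^2+o(1)}$. This proves the first claim.

Consider the graph formed by two $k$-cliques with $j$ shared vertices, and attach independent points with law $\Lambda/n$ to its vertices. Let $\mathcal E$ be the event that all its edges have length at most $\delta$ and that the shared points lie in $B(\hat y)$. The integral in the lemma is at most $n^{2k-j}\PP(\mathcal E)$.

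Let $(y,z)$ minimize $E_j$ subject to $y\leq\hat y$, and let $E$ be the minimal value. In the coordinates used in \eqref{eq:fj} we have $0\leq t\leq1/\rho_j<1/2$ and $t'\leq0$, so $z\leq y<1/2$. Put $\pi_a:=y$ for shared vertices $a$ and $\pi_a:=z$ for the others. For each edge $ab$ put $\lambda_{ab}:=1-\pi_a-\pi_b>0$. The optimality conditions state that $\sum_b\lambda_{ab}$ equals $wz$ at unshared vertices and $wy+\beta$ at shared vertices, where $\beta\geq0$, and $\beta=0$ unless $y=\hat y$. Therefore
\[
\sum_{ab}\lambda_{ab}=\sum_{ab}\lambda_{ab}(\lambda_{ab}+\pi_a+\pi_b)=E+j\beta y\,.
\]
The variable $Y_n:=\sum_{ab}\lambda_{ab}W_{ab}+\beta\sum_{a\text{ shared}}\tau(\xi_a)$ is centred and satisfies $\theta Y_n\leq C$. By \eqref{eq:W} it converges in $L^2$ to
\[
\sum_aw\pi_a(1-\xi_a^2)+2\sum_{ab}\lambda_{ab}\xi_a\xi_b\,,
\]
which has variance $4E$. On $\mathcal E$, the sum of $\theta Y_n$ over the $d$ coordinates is at least $4s^2(\sum_{ab}\lambda_{ab}-j\beta y)=4s^2E$. Markov's inequality and Lemma \ref{lem:mgf} give
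\[
\PP(\mathcal E)\leq\exp\big(-4s^2E+2s^2E+o(s^2)\big)=n^{-\gamma E+o(1)}\,.\qedhere
\]
\end{proof}

We can now assemble the phase diagram.

\begin{proof}[Proof of \eqref{eq:moments} and Theorem \ref{thm:phases}]
For $0<\gamma<\infty$, Lemma \ref{lem:tail} with $q=1,2$, Lemma \ref{lem:overlap} with $\hat y=\infty$ and Lemma \ref{lem:algebra}(a),(b) give
\begin{equation}\label{eq:S}
m_n=n^{\mu+o(1)}\,,\qquad S_1=n^{v+o(1)}\,,\qquad S_j=o(S_1+m_n)\quad(2\leq j\leq k-1)\,.
\end{equation}
All these quantities increase with $\delta$, and $S_j\leq n^{2k-j}$. Comparison with small positive values of $\gamma$ thus shows that \eqref{eq:S} also holds for $\gamma=0$. In the same way $m_n\to0$ for $\gamma\in(\gamma_{\max},\infty]$. By \eqref{eq:var} we get $\sigma_n^2\sim S_1+m_n$, and \eqref{eq:moments} follows. From now on $m_n\to\infty$, so $\gamma\leq\gamma_{\max}$.

\medskip

\emph{The regime $\gamma<\gamma_1$.} There is $q\in(2,3]$ with $\int A^q\dint\Lambda=o(\sigma_n^q)$. For $\gamma>0$ this follows from Lemma \ref{lem:tail}, because $\Psi(q)/q$ has negative derivative at $q=2$ by \eqref{eq:y12}. For $\gamma=0$ it follows from $A\leq n^{k-1}=o(\sigma_n)$. By \eqref{eq:S}, Proposition \ref{prop:U} applies with $b=\sigma_n$ and $B=\RR^d$. Since $|e^{iz}-1-iz+z^2/2|\leq|z|^q$, we obtain $\psi(t/b)\to-t^2/2$. This proves (a) for $\gamma<\gamma_1$.

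\medskip

\emph{The regime $\gamma\geq\gamma_1$.} The exponent $1-\gamma wy_q^2$ is strictly decreasing in $q$ and vanishes at $\alpha\in(1,2]$. By Lemma \ref{lem:tail}(a) and the intermediate value theorem, there are $q_n\to\alpha$ with $c_n(q_n)=1$. The numbers $a_n:=a_n(q_n)=n^{\zeta+o(1)}$ then satisfy
\begin{equation}\label{eq:rv}
\Lambda(A>za_n)\to z^{-\alpha}\qquad\text{and}\qquad\Lambda(A>za_n)\leq Cz^{-q_n}\qquad(z>0)\,.
\end{equation}
Define $b$ by
\[
b^2:=m_n+\int\min\{A,a_n\}^2\,\dint\Lambda=m_n+a_n^2\int_0^12z\,\Lambda(A>za_n)\,\dint z\,.
\]
Then $b\to\infty$ and $a_n=O(b)$, and hence $b^2\geq n^{\max\{\mu,2\zeta\}+o(1)}$. By Lemma \ref{lem:algebra}(a),(b) and continuity, we can choose $\hat y>y_*$ with $\max_{y\leq\hat y}f_j(y)<\max\{\mu,2\zeta\}$ for $2\leq j\leq k-1$. For $T\geq1$ let $B:=B(\hat y)\cap\{A\leq Ta_n\}$. Lemma \ref{lem:overlap} and \eqref{eq:rv} yield
\[
\int_{B^c}A\,\dint\Lambda\leq CT^{1-q_n}a_n+Ta_n\,o(1)\,,\qquad\int_BA^2\,\dint\Lambda\leq T^2b^2\,,\qquad\int_{B^j}A_j^2\,\dint\Lambda^j=o(b^2)
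\]
for $2\leq j\leq k-1$, with $C$ independent of $T$. As $\alpha>1$ and $T$ is arbitrary, Proposition \ref{prop:U} applies to $b$, and so also to every sequence of the same order.

Suppose that $a_n=o(b)$. By \eqref{eq:rv}, the set $\{A>a_n\}$ contributes $O(a_n/b)$ to $\psi(t/b)$ and $O(a_n^2)$ to $b^2$. A Taylor expansion on its complement gives $\psi(t/b)\to-t^2/2$, and so $(\cC_n-m_n)/b\toD Z$. There are two cases in which we use this. If $\gamma>\gamma_3$, then $2\zeta\leq v<\mu$, so $a_n=o(b)$ and $b^2\sim m_n\sim\sigma_n^2$. This completes (a). If $\gamma=\gamma_1$, then $\alpha=2$, and $b/a_n\to\infty$ by \eqref{eq:rv} and Fatou's lemma. Uniform integrability gives $\EE|\cC_n-m_n|/b\to\sqrt{2/\pi}$, and (b) follows.

Now let $\gamma>\gamma_1$, so that $1<\alpha<2$. By \eqref{eq:rv}, $b^2$ is of the order $a_n^2+m_n$. For $t_n\to t$, dominated convergence gives
\[
\int\big(e^{it_nA/a_n}-1-it_nA/a_n\big)\,\dint\Lambda=\int_0^\infty it_n(e^{it_nz}-1)\,\Lambda(A>za_n)\,\dint z\to\int_0^\infty it(e^{itz}-1)z^{-\alpha}\,\dint z\,.
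\]
After an integration by parts, the limit is the exponent in the definition of $Z_\alpha$. Proposition \ref{prop:U} with the scale $\sqrt{a_n^2+m_n}$ now proves (c).

For (d), we combine Lemma \ref{lem:algebra}(c) with $a_n^2/m_n=n^{2\zeta-\mu+o(1)}$. This gives $\vartheta=1$ for $\gamma_1<\gamma<\gamma_2$ and $\vartheta=0$ for $\gamma>\gamma_2$. For $\gamma_1<\gamma<\gamma_3$ we have $v>\max\{\mu,2\zeta\}$, so $a_n^2+m_n=o(\sigma_n^2)$, and the last assertion of (d) follows from (c).

\medskip

\emph{Fixed sample size.} Realize both samples as initial segments of one sequence of independent points, of lengths $n$ and $N$, where $N$ is Poisson with mean $n$ and independent of the points. The $L^1$-distance between the two clique counts is
\[
\frac{k!\,m_n}{n^k}\,\EE\Big|\binom Nk-\binom nk\Big|=O(m_n/\sqrt n)\,.
\]
For $\gamma>0$ we have $f_1(y_1)=2\mu-1+\gamma wy_1^2>2\mu-1$. Since $y_1<y_*$, the square of each scaling sequence in the theorem is at least $n^{f_1(y_1)+o(1)}$. The difference between the two counts is therefore negligible.
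\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a) it suffices to consider subsequences along which \eqref{eq:gamma} holds. If $K<K_k$, then $\gamma_3<\gamma_1$ by Lemma \ref{lem:algebra}(c), so Theorem \ref{thm:phases}(a) covers every $\gamma$. If $K=K_k$, then $\gamma_1=\gamma_3$. The value $\gamma=\gamma_1$ is covered by Theorem \ref{thm:phases}(b). All other values are covered by Theorem \ref{thm:phases}(a), and for them uniform integrability gives $\sqrt{\pi/2}\,\EE|\cC_n-m_n|\sim\sigma_n$.

For (b), pick $\gamma\in(\gamma_1,\gamma_2)$ and let $\delta_n^2=2d-\sqrt{8\gamma d\log n}$, which is positive for large $n$. Since $\gamma<\gamma_{\max}$, we have $m_n\to\infty$, and Theorem \ref{thm:phases}(d) gives the stable limit. The convergence of types theorem rules out a Gaussian limit under any other normalization.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AR} G.~Akinwande and M.~Reitzner: Multivariate central limit theorems for random simplicial complexes. Adv. in Appl. Math. \textbf{121} (2020).

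\bibitem{AB} K.~Avrachenkov and A.~Bobu: Cliques in high-dimensional random geometric graphs. Appl. Netw. Sci. \textbf{5} (2020).

\bibitem{BR} R.~R.~Bahadur and R.~Ranga Rao: On deviations of the sample mean. Ann. Math. Statist. \textbf{31} (1960).

\bibitem{BBM} G.~Ben Arous, L.~Bogachev and S.~Molchanov: Limit theorems for sums of random exponentials. Probab. Theory Related Fields \textbf{132} (2005).

\bibitem{BIJM} C.~Bhattacharjee, A.~Ilienko, B.~Jin and I.~Molchanov: From Gaussian to stable and back: Non-Pareto points in growing dimension. arXiv:2611.01096.

\bibitem{BHRW} G.~Bonnet, C.~Hirsch, D.~Rosen and D.~Willhalm: Limit theory of sparse random geometric graphs in high dimensions. arXiv:2212.12268.

\bibitem{BKL} A.~Bovier, I.~Kurkova and M.~L\"owe: Fluctuations of the free energy in the REM and the $p$-spin SK models. Ann. Probab. \textbf{30} (2002).

\bibitem{DGLU} L.~Devroye, A.~Gy\"orgy, G.~Lugosi and F.~Udina: High-dimensional random geometric graphs and their clique number. Electron. J. Probab. \textbf{16} (2011).

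\bibitem{EAGR} V.~Erba, S.~Ariosto, M.~Gherardi and P.~Rotondo: Random geometric graphs in high dimension. arXiv:2002.12272.

\bibitem{G1} J.~Grygierek: Poisson fluctuations for edge counts in high-dimensional random geometric graphs. arXiv:1905.11221.

\bibitem{G2} J.~Grygierek: Poisson and Gaussian fluctuations for the components of the $f$-vector of high-dimensional random simplicial complexes. ALEA \textbf{17} (2020).

\bibitem{GT} J.~Grygierek and C.~Th\"ale: Gaussian fluctuations for edge counts in high-dimensional random geometric graphs. arXiv:1612.03286.

\bibitem{HJPQ} J.~Heiny, T.~Jiang, T.~Pham and Y.~Qi: Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

\bibitem{HK} J.~Heiny and C.~Kleemann: Maximum interpoint distance of high-dimensional random vectors. arXiv:2302.06965.

\bibitem{HOT} C.~Hirsch, T.~Owada and R.~Tong: Stable and Fr\'echet limit theorem for subgraph functionals in the hyperbolic random geometric graph. arXiv:2601.12677.

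\bibitem{LP} G.~Last and M.~Penrose: \emph{Lectures on the Poisson Process}. Cambridge University Press (2017).

\bibitem{Penrose} M.~Penrose: \emph{Random Geometric Graphs}. Oxford University Press (2003).

\bibitem{RNI} M.~Radovanovi\'c, A.~Nanopoulos and M.~Ivanovi\'c: Hubs in space: popular nearest neighbors in high-dimensional data. J. Mach. Learn. Res. \textbf{11} (2010).

\bibitem{RS} M.~Reitzner and M.~Schulte: Central limit theorems for $U$-statistics of Poisson point processes. Ann. Probab. \textbf{41} (2013).

\bibitem{S} C.~Stone: A local limit theorem for nonlattice multi-dimensional distribution functions. Ann. Math. Statist. \textbf{36} (1965).

\bibitem{T} A.~N.~Tikhomirov: On the convergence rate in the central limit theorem for weakly dependent random variables. Theory Probab. Appl. \textbf{25} (1980).

\end{thebibliography}

\end{document}
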